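# Counterfactual Identification from Flat Dose–Noise Level Sets: An Algebraic Criterion for Dependent Latent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The Curvature Sensitivity Model restricts how the level sets of a structural function bend in the space of latent noise. With multi-dimensional noise, it leaves counterfactuals unidentified even at zero curvature. We ask what changes when the treatment is a dose and curvature is measured in dose and noise together. We assume bounded noise and strictly increasing dose–response curves that all cover the same outcome range. At zero curvature, the dose that a unit needs to reach outcome $y$ is affine in the noise, with an unknown loading vector $\theta(y)$. We prove that the joint law of all potential outcomes is then identified, without independence of the noise coordinates, if $\theta$ never vanishes and satisfies no homogeneous polynomial equation. This holds (i) for a generic $d$-dimensional noise law, among all flat models of dimension at most $d$, and (ii) for analytic loadings, among smooth flat models with a smooth positive noise density on a closed cube of any dimension. For non-redundant noise with a density bounded below on a ball, both the polynomial condition and the dimension bound in (i) are necessary. In setting (i), with a fixed noise domain and a slope bound, curvature at most $\kappa$ determines each mixed moment of the required doses up to $O(\kappa)$, and this order cannot be improved in general.

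## 1 Introduction

A dose–response trial shows each patient at one dose, but many clinical questions concern two. *How would this patient have responded to twice the dose? Are the patients who need the most drug for partial relief also those who need the most for full relief?* These are counterfactual questions, and the trial alone does not answer them.

There are two common remedies. (1) One assumes that the outcome is monotone in a scalar noise variable, as in bijective generation mechanisms (BGMs) [2, 3]. This gives point identification, but it forces every patient to keep the same rank at all doses. (2) One allows multi-dimensional noise and settles for bounds. The Curvature Sensitivity Model (CSM) of Melnychuk, Frauen and Feuerriegel [1] does so by bounding the curvature of the level sets of $u\mapsto f(a,u)$, separately for each treatment $a$. As they observe, an identification gap remains at zero curvature.

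In this paper, we let $a$ be a continuous dose and bound the curvature of the level sets of the **whole mechanism** $(a,u)\mapsto f(a,u)$. In pharmacology, level sets of a response surface are called isoboles, and flat isoboles are the classical reference model of no interaction, known as Loewe additivity [14]. Our question is: *do flat isoboles between a drug and several unobserved factors identify counterfactuals, even if the factors are dependent and their joint law is unknown?*

Throughout, the noise is bounded, and every unit's dose–response curve is strictly increasing and covers the same outcome range. A flat model is then described by a noise law and a curve $\theta$ of loading vectors. We call the loadings *free* if no nonzero homogeneous polynomial vanishes on this curve. We study *non-redundant* models, in which the loadings never vanish and span the noise space.

Our **main contributions** are:

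1. We prove that free loadings give point identification in two settings. The first has a generic noise law, and competing flat models may have any noise law of no larger dimension (Theorem 1). The second has analytic loadings, and all models are smooth with a smooth positive density on a closed cube of arbitrary dimension (Theorem 2).
2. We prove converses for noise densities bounded below on a ball (Theorem 3). Without freeness, the expected counterfactual outcome is not identified. With one extra noise dimension and an unrestricted noise law, the counterfactual distribution is not identified.
3. We show that, in the first setting and under a slope bound, the identified set of each mixed moment of the required doses shrinks to a point at rate $O(\kappa)$. The rate is attained when the density is smooth and positive on a ball (Theorem 4).

## 2 Related Work

**(1) Counterfactual identification.** Monotone scalar noise gives point identification [2, 3], while multi-dimensional noise does not in general [1, 4]. Other approaches select a coupling of the potential outcomes, either a conservative one [5] or one from a specified copula family [6]. In our setting, the data and the flatness assumption determine the coupling.

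**(2) Random coefficients.** In random coefficient models, the law of the coefficients is recovered from its projections on *observed* regressors [7, 8]. Lewbel and Pendakur [9] allow unknown functions, using independent coefficients and several regressors. For known directions, the sharp Cramér–Wold theorem of Cuesta-Albertos, Fraiman and Ransford [10] says that a bounded law is determined by its projections on any set of directions that lies in no projective hypersurface. Our freeness condition is their condition. The last step of Theorems 1 and 2 is their moment argument, and the perturbation in Theorem 3(i) is the standard way to show that such a condition is sharp.

**(3) Tomography with unknown directions.** Basu and Bresler [11] and Lamberg and Ylinen [12] use moment identities to prove that a generic planar object is determined by projections at unknown angles. This is the closest earlier work, and the case $d=2$ of Theorem 1 is close to it. Reading the vertices of a polytope from an integral transform, as we do for Theorem 2, is also an established idea [13].

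**Research gap.** Here, the projections follow a single curve in arbitrary dimension, and its directions, its lengths and the projected law are all unknown. We are not aware of an identification theorem for this problem, nor of an analysis of curvature taken jointly in treatment and noise.

## 3 Curvature in Dose and Noise

### 3.1 Preliminaries

**Notation.** We write $\bar U=U-\mathbb EU$, and $\overset{d}{=}$ for equality in law. A *form* is a homogeneous polynomial. Tildes mark objects of a competing structural causal model (SCM).

**Definition 1 (Dose SCM).** Let $I,J\subseteq\mathbb R$ be open intervals, and let $\Omega\subset\mathbb R^d$ be bounded, open and convex. The noise $U$ has an arbitrary law $\mu$ on $\Omega$. The dose $A\in I$ is independent of $U$ and gives positive probability to every open subinterval of $I$. The outcome is $Y=f(A,U)$, where $f\in C^2(I\times\Omega)$, $\partial_af>0$, and $f(\cdot,u)$ maps $I$ onto $J$ for every $u$. The potential outcomes are $Y_a=f(a,U)$.

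The noise in [1] is the special case of a uniform law on $\Omega=(0,1)^d$.

Let $D_y(u)$ be the dose at which unit $u$ reaches outcome $y$, so that $f(D_y(u),u)=y$. We call it the *threshold*. It is $C^2$ in $(y,u)$, has $\partial_yD_y>0$, and maps $J$ onto $I$ for each $u$. Conversely, every such function defines a mechanism $f$. Moreover,
$$\{Y_a\le y\}=\{D_y(U)\ge a\}.\tag{1}$$

**Task: counterfactual identification.** Two SCMs are *observationally equivalent* if they induce the same $\mathbb P(Y\mid a)$. By (1), this means that $D_y(U)$ has the same law in both, for each single $y$. Also by (1), they have the same joint law of $(Y_a)_{a\in I}$ exactly when they have the same joint law of $(D_y(U))_{y\in J}$. We then say that they have the *same counterfactuals*. In that case they share the query studied in [1], the expected counterfactual outcome
$$Q_{a'\to a}(y')=\mathbb E(Y_a\mid Y_{a'}=y'),$$
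for almost every $y'$, whenever it exists.

### 3.2 Flat models

**Assumption $\kappa$ (dose version).** All principal curvatures of the level sets $\{f=y\}\subset I\times\Omega$ are at most $\kappa$ in absolute value.

Each level set is the graph of $D_y$. Its largest absolute principal curvature $\kappa_{\max}$ at a point therefore satisfies
$$\kappa_{\max}\le\|\operatorname{Hess}D_y\|\le(1+|\nabla D_y|^2)^{3/2}\,\kappa_{\max}.\tag{2}$$
We call a model *flat* if $\kappa=0$. Equivalently,
$$D_y(U)=b(y)+\langle\theta(y),\bar U\rangle\tag{3}$$
for an intercept $b(y)=\mathbb ED_y(U)$ and *loadings* $\theta(y)\in\mathbb R^d$.

The dose direction matters. The BGM $f(a,u)=\mathbb F_a^{-1}(u_1)$, built from the observed quantile functions, fits the data and has flat level sets in $u$ for every $a$. Its level sets in $(a,u)$, however, are the quantile curves of the thresholds, which are typically bent.

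**Definition 2 (Non-redundant and free loadings).** A flat model is *non-redundant* if $\theta(y)\ne0$ for all $y$ and the vectors $\theta(y)$ span $\mathbb R^d$. Its loadings are *free* if no nonzero form $q$ satisfies $q(\theta(y))=0$ for all $y$.

For $d=2$, non-redundant loadings are always free, because they point in infinitely many directions.

**Example 1 (Flat models need not preserve ranks).** Let $U$ be uniform on $(0,1)^2$ and $Y_a=(a-U_2)/U_1$, with $I=J=\mathbb R$. Then $D_y=yU_1+U_2$. Given $Y_{a'}=0$ with $0<a'<1$, the variable $U_1$ has density $2u_1$, and $Y_a=(a-a')/U_1$. For $a>a'$, the counterfactual distribution is thus Pareto, whereas a BGM predicts a point mass.

## 4 Identification at Zero Curvature

### 4.1 Generic noise laws

Define the *moment forms* $P_r(\xi)=\mathbb E\langle\xi,\bar U\rangle^r$, extended as polynomials to $\xi\in\mathbb C^d$, and put
$$P=(P_2,\dots,P_{2d+1}):\mathbb C^d\to\mathbb C^{2d}.$$

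**Definition 3 (Separating law).** The law $\mu$ is *separating* if $P$ is injective and its differential $dP(\xi)$ is injective at every $\xi\neq0$.

This excludes, for instance, laws with a linear symmetry. The condition is generic.

**Lemma 1 (Genericity).** *There is a nonzero polynomial in the central moments of orders $2,\dots,2d+1$ such that every law at which it does not vanish is separating. The separating laws contain a weakly open and dense subset of the laws on $\Omega$.*

**Theorem 1 (Identification for a generic noise law).** *Let $\mathcal M$ be a flat, non-redundant dose SCM with $d\ge2$, a separating noise law and free loadings. Let $\tilde{\mathcal M}$ be an observationally equivalent flat dose SCM with loadings $\eta$ and noise $V$ of dimension $\tilde d\le d$. Then $\tilde d=d$, and there is an invertible real matrix $L$ with*
$$\theta(y)=L\eta(y)\ \text{ for all }y,\qquad \bar V\overset{d}{=}L^\top\bar U.$$
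*In particular, the two models have the same counterfactuals.*

The competitor's noise law and loadings need not be separating or free. The theorem also shows that $d$ is determined by the data: it is the smallest dimension of a flat model that fits them.

### 4.2 Noise on the cube

The uniform law of [1] is symmetric, so Theorem 1 does not cover it. On the cube, we can drop both genericity and the dimension bound. Let $\mathfrak C$ be the class of flat dose SCMs with $f\in C^\infty$ whose noise lives on $(0,1)^d$, for some $d$, and has a density that is $C^\infty$ and positive on the closed cube. The noise coordinates may be dependent.

**Theorem 2 (Identification on the cube).** *Let $\mathcal M\in\mathfrak C$ be non-redundant, with real-analytic and free loadings. Then every observationally equivalent $\tilde{\mathcal M}\in\mathfrak C$, of any dimension, has the same counterfactuals.*

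For example, the Pareto law in Example 1 is identified within $\mathfrak C$.

### 4.3 Non-identifiability

**Theorem 3 (Necessity).** *Let $\mathcal M$ be a flat, non-redundant dose SCM with $d\ge2$. Suppose that $\mu$ dominates a positive multiple of Lebesgue measure on a ball in $\Omega$.*

*(i) If the loadings are not free, there is an observationally equivalent model with the same $f$ and a different law of $(Y_a,Y_{a'})$ for some $a,a'$. If $Y_a$ is integrable, then $Q_{a'\to a}(y')$ differs on a set of $y'$ of positive probability. If $\mathcal M\in\mathfrak C$, the new model is in $\mathfrak C$ too.*

*(ii) Whether or not the loadings are free, there is an observationally equivalent flat dose SCM of dimension $d+1$ with a different law of $(Y_a,Y_{a'})$ for some $a,a'$.*

The model in (ii) has a singular noise law, so it does not conflict with Theorem 2. Combining the three theorems gives an exact criterion.

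**Corollary 1 (Identification criterion).** *Let $\mathcal M$ be flat and non-redundant with $d\geq2$. Its counterfactuals are identified if and only if its loadings are free, in each of the following settings:*

- *among flat models of dimension at most $d$, when $\mu$ is separating and has a density bounded below on a ball;*
- *within $\mathfrak C$, when $\mathcal M\in\mathfrak C$ has real-analytic loadings.*

**Example 2 (Hill-type loadings).** Take $I=(0,\infty)$, $J=(0,1)$, uniform noise on the cube, and
$$D_y(u)=\sum_{i=1}^du_i\Big(\frac y{1-y}\Big)^{\lambda_i}$$
with distinct $\lambda_i>0$. The loadings are free exactly when distinct monomials of equal degree give distinct powers of $y/(1-y)$. This holds if and only if $\lambda_2-\lambda_1,\dots,\lambda_d-\lambda_1$ are linearly independent over $\mathbb Q$. Within $\mathfrak C$, counterfactuals are therefore identified for almost every $\lambda$, such as $(1,2,1+\sqrt2)$, but not for $(1,2,3)$.

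## 5 Sensitivity to Positive Curvature

Let $\mathcal M$ be as in Theorem 1, and fix a continuous function $\Lambda(y)>|\theta(y)|$. Let $\mathcal E_\kappa$ be the set of dose SCMs on the same domain $\Omega$ that are observationally equivalent to $\mathcal M$, satisfy Assumption $\kappa$, and obey the slope bound $|\nabla\tilde D_y|\le\Lambda(y)$. Their noise law is arbitrary. For levels $y_1,\dots,y_k\in J$, with repetitions allowed, define
$$\Delta_\kappa(y_1,\dots,y_k)=\sup_{\tilde{\mathcal M}\in\mathcal E_\kappa}\Big|\mathbb E\prod_{l=1}^k\tilde D_{y_l}(V)-\mathbb E\prod_{l=1}^kD_{y_l}(U)\Big|.$$

**Theorem 4 (The gap closes as $\kappa\to0$).** *In this setting:*

*(i) $\Delta_\kappa(y_1,\dots,y_k)\le C\kappa$ for all $\kappa\geq0$, where $C$ depends on $\mathcal M$, $\Lambda$ and the levels.*

*(ii) If $\mu$ has a density, then the probabilities $\mathbb P(Y_{a_1}\le y_1,\dots,Y_{a_k}\le y_k)$ under models in $\mathcal E_\kappa$ converge to their values under $\mathcal M$ as $\kappa\to0$. The convergence is uniform in the model and the doses.*

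*(iii) If $\mu$ has a smooth positive density on a ball and $\theta(y_1),\theta(y_2)$ are linearly independent, then $\Delta_\kappa(y_1,y_2)\ge c\kappa$ for some $c>0$ and all small $\kappa$.*

In particular, under the conditions of (iii), the ignorance interval for the covariance between the doses needed for two responses has width of exact order $\kappa$.

## 6 Discussion

Point identification of counterfactuals is compatible with dependent, multi-dimensional noise and with changing ranks. In the settings of Corollary 1, an algebraic property of the loadings decides whether it holds.

**Limitations.** The doses must be wide enough to reveal the whole law of each threshold, and flatness depends on the dose scale. Our results concern population distributions, and we do not provide an estimator. Example 2 shows that free loadings can be arbitrarily close to non-free ones, and the constant in Theorem 4 is not uniform over models. For $\kappa>0$, we prove no rate for counterfactual probabilities and no bound on $Q_{a'\to a}(y')$ at a single $y'$.

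## Appendix A: Proofs

We use the following standard facts about complex algebraic sets [15].

- The image of an algebraic set under a polynomial map is constructible, and its dimension is no larger. The dimension is preserved if the map is injective.
- A constructible subset of $\mathbb C^n$ of dimension $n$ is dense in the Euclidean topology. One of smaller dimension lies in a hypersurface.
- A polynomial map from an $n$-dimensional algebraic set onto $\mathbb C^n$ is a local biholomorphism over the complement of a hypersurface.

Free loadings also annihilate no nonzero complex form, as one sees by taking real and imaginary parts. By continuity, they remain free on every dense subset of $J$.

### A.1 Proof of Lemma 1

Let $\mathcal V$ be the complex vector space of tuples $(P_2,\dots,P_{2d+1})$ of forms of the indicated degrees. There are three ways in which a tuple can fail Definition 3.

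*(a) $P(\xi)=P(\xi')$ for linearly independent $\xi,\xi'$.* Up to a common scalar, such pairs form a family of dimension $2d-1$. Each pair imposes one nontrivial linear condition on each $P_r$, hence $2d$ independent conditions on $\mathcal V$.

*(b) $P(\xi)=P(\zeta\xi)$ with $\xi\ne0$ and $\zeta\ne1$.* Then $P_r(\xi)=0$ whenever $\zeta^r\ne1$. Of any two consecutive exponents, at least one has $\zeta^r\ne1$. Hence $d$ of the forms vanish at $\xi$. For each of the finitely many choices of these forms, this gives $d$ independent conditions, while $[\xi]$ varies in dimension $d-1$.

*(c) $dP(\xi)v=0$ with $\xi,v\ne0$.* The pair $([\xi],[v])$ varies in dimension $2d-2$. It imposes a nontrivial condition on each $P_r$, as is seen from $P_r=\ell^r$ with $\ell$ linear and $\ell(\xi)\ell(v)\ne0$.

In each case, the number of conditions exceeds the dimension of the family. The failing tuples therefore lie in a hypersurface of $\mathcal V$. The real or the imaginary part of its equation is the required polynomial.

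Moments are weakly continuous on laws on the bounded set $\Omega$, so non-vanishing of this polynomial is an open condition. To prove density, first mix a given law with a small multiple of the uniform law on a ball $B\subset\Omega$. Let $m$ be the mean of the mixture. Choose $g_\alpha\in C_c^\infty(B)$ dual to the monomials $(u-m)^\alpha$ with $|\alpha|\le2d+1$. Adding $\sum_{|\alpha|\ge2}t_\alpha g_\alpha\,du$ with small $t_\alpha$ preserves positivity, mass and mean, and it shifts the central moments by $t_\alpha$. So we can avoid the zero set of the polynomial. ∎

### A.2 Proof of Theorem 1

The following lemma requires no regularity of the competing loadings. This will matter in A.5.

**Lemma 2 (Rigidity).** *Let $\mu$ be separating, and let $\theta$ be free on a set $S\subseteq J$. Let $\bar V$ be a bounded, centered random vector in $\mathbb R^{\tilde d}$, with $\tilde d\le d$ and moment forms $R_r$. Suppose that $\eta:S\to\mathbb R^{\tilde d}$ satisfies*
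$$P_r(\theta(y))=R_r(\eta(y))\qquad(y\in S,\ r\ge2).$$
*Then $\tilde d=d$, and there is an invertible real matrix $L$ with $\theta=L\eta$ on $S$ and $\bar V\overset d=L^\top\bar U$.*

*Proof.* Put $R=(R_2,\dots,R_{2d+1})$ and consider the algebraic cone
$$Z=\{(\xi,w)\in\mathbb C^d\times\mathbb C^{\tilde d}:P(\xi)=R(w)\}.$$

*Step 1: $Z$ is a graph.* The projection of $Z$ to the first factor is a cone containing $\theta(S)$. A polynomial that vanishes on a cone has homogeneous parts that vanish on it too. By freeness, this projection lies in no hypersurface, so $\dim Z\ge d$.

The projection $\pi$ to the second factor is injective on $Z$, because $P$ is injective. Since $P$ vanishes only at the origin, homogeneity gives constants $c,C>0$ such that, on $Z$,
$$c|\xi|\le\max_r|P_r(\xi)|^{1/r}=\max_r|R_r(w)|^{1/r}\le C|w|.\tag{4}$$
Thus $\pi$ is proper on $Z$, and $\pi(Z)$ is closed. It is also constructible, of dimension $\dim Z\ge d\ge\tilde d$. Hence $\tilde d=d$ and $\pi(Z)=\mathbb C^d$. So $Z$ is the graph of a map $\xi=L(w)$ defined on all of $\mathbb C^d$.

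*Step 2: $L$ is linear.* The map $L$ has a closed graph and is locally bounded by (4), so it is continuous. It is holomorphic outside a hypersurface, and hence entire by Riemann's removable singularity theorem. Since $Z$ is a cone, $L(tw)=tL(w)$. The Taylor expansion at the origin now shows that $L$ is linear.

The set $Z$ is invariant under complex conjugation, so $L$ is real. We have $\theta=L\eta$ on $S$, and $\theta(S)$ spans $\mathbb R^d$ by freeness. Therefore $L$ is invertible.

*Step 3: the laws agree.* For every $r\geq2$, the form $P_r(\xi)-R_r(L^{-1}\xi)$ vanishes on $\theta(S)$, so it vanishes identically. The bounded, centered vectors $\bar U$ and $L^{-\top}\bar V$ thus have the same moments, and hence the same law. ∎

To prove Theorem 1, note that by (1) and (3) the two models have the same intercept $b$ and satisfy the hypothesis of Lemma 2 with $S=J$. Consequently,
$$\tilde D_y(V)=b(y)+\langle\theta(y),L^{-\top}\bar V\rangle,$$
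and this process has the same law as $(D_y(U))_{y\in J}$. ∎

### A.3 Proof of Theorem 2

Let $p$ be the density of $U$, and let $\eta$ denote the competitor's loadings. The functions $\theta_i$ are analytic and linearly independent. So there is a closed discrete set $N\subset J$ outside which no nontrivial combination of them with coefficients in $\{-1,0,1\}$ vanishes. For $y\notin N$, the $2^d$ vertex values $D_y(v)$, $v\in\{0,1\}^d$, are distinct.

*Step 1: the loadings at one level.* Fix $y\notin N$. Integrating by parts once in each coordinate gives, as $t\to\infty$,
$$\mathbb Ee^{itD_y(U)}=\frac{1}{(it)^d\prod_j\theta_j(y)}\sum_{v\in\{0,1\}^d}(-1)^{d-|v|}p(v)e^{itD_y(v)}+O(t^{-d-1}).\tag{5}$$
The terms from faces of positive dimension belong to the remainder, by one more integration by parts.

In the competitor, integrate out the coordinates with $\eta_j(y)=0$. The remaining $d'$ coordinates have a smooth positive density on the closed cube, so the same expansion holds with $d'$ in place of $d$. In both expansions, the largest frequency comes from a single vertex. Neither trigonometric sum is therefore identically zero, and so neither tends to zero. Comparing orders of decay gives $d'=d$. The two leading trigonometric sums, including their constant factors, must then coincide.

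The sum in (5) has $2^d$ distinct frequencies with nonzero coefficients. Hence the two models have the same $2^d$ distinct vertex values. Subtracting the smallest value shows that the numbers $|\theta_i(y)|$ and the nonzero numbers $|\eta_j(y)|$ have the same subset sums.

Distinct subset sums determine positive weights. Indeed, once the $k$ smallest weights are known, the next is the smallest sum that is not a subset sum of those $k$. So the nonzero $|\eta_j(y)|$ are a permutation of the $|\theta_i(y)|$.

*Step 2: the loadings at all levels.* On a component of $J\setminus N$, the functions $0,\pm\theta_1,\dots,\pm\theta_d$ have disjoint graphs. By continuity, each $\eta_j$ equals one of them throughout the component. At a point of $N$, the functions selected on the two sides have the same Taylor series, because $\eta_j\in C^\infty$. They are analytic, so they are the same function.

Thus, after deleting unused coordinates, permuting the others, and applying reflections $v_j\mapsto1-v_j$, we have $\eta=\theta$ on $J$.

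*Step 3: the noise law.* The intercepts agree, because they are the means of the thresholds. Step 3 of Lemma 2, with $L$ the identity, shows that the centered noise laws agree. ∎

### A.4 Proof of Theorem 3

Let $B$ be the given ball, with center $c$ and radius $\rho$.

**Part (i).** Let $q$ be a nonzero real form of minimal degree $k$ that vanishes on $\theta(J)$. For $\varphi\in C_c^\infty(B)$ and small $\varepsilon$, put
$$\tilde\mu=\mu+\varepsilon\,q(\partial)\varphi\,du.$$
Integration by parts gives
$$\int e^{it\langle\theta(y),u\rangle}q(\partial)\varphi\,du=(-it)^kq(\theta(y))\int e^{it\langle\theta(y),u\rangle}\varphi\,du=0.$$
So $\tilde\mu$ is a probability law, and each threshold has the same law under $\mu$ and $\tilde\mu$. Membership in $\mathfrak C$ is preserved for small $\varepsilon$.

It remains to find $a,a',y'$ and $\varphi$ with
$$\int f(a,u)\,\mathbf 1\{D_{y'}(u)\ge a'\}\,q(\partial)\varphi(u)\,du\ne0.\tag{6}$$
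By (1), this changes the law of $(Y_a,Y_{a'})$. If $Y_a$ is integrable, it also changes $\mathbb E[Y_a\mathbf 1\{Y_{a'}\le y'\}]$. The law of $Y_{a'}$ is unchanged, so $Q_{a'\to a}$ must then change on a set of positive probability.

Suppose that the integral in (6) always vanishes. Then the image under $D_{y'}$ of the signed measure $f(a,u)\,q(\partial)\varphi\,du$ is zero. Therefore
$$\int f(a,u)\,e^{t\langle\theta(y'),u\rangle}q(\partial)\varphi\,du=0$$
for all real $t$ and all $\varphi$. Equivalently, $q(\partial+t\theta(y'))f(a,\cdot)=0$ on $B$ in the sense of distributions. This is a polynomial in $t$, and its coefficient of $t^{k-1}$ gives
$$\langle\nabla q(\theta(y')),\nabla_uf(a,u)\rangle=0\qquad(u\in B).$$

Given $y$, evaluate this at $u=c$ and $a=D_y(c)$. There, $\nabla_uf=-(\partial_af)\,\theta(y)$. Hence $\nabla q(\theta(y'))$ is orthogonal to every $\theta(y)$, and so it is zero. This holds for every $y'$. Thus a nonzero partial derivative of $q$ vanishes on $\theta(J)$, which contradicts the minimality of $k$.

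**Part (ii).** Write $\mu=(1-\varepsilon)\mu'+\varepsilon\operatorname{Unif}(B)$ with a probability law $\mu'$ and $0<\varepsilon<1$. Define
$$\tilde\Omega=\{(u,z):u\in\Omega,\ |z|<\operatorname{dist}(u,\partial\Omega)\},\qquad \tilde D_y(u,z)=D_y(u)+z|\theta(y)|.$$
The domain is bounded and open. It is convex, because the distance to the boundary is concave on $\Omega$.

Put $u_y=u+z\theta(y)/|\theta(y)|$. For fixed $(u,z)$, these points lie in a compact subset of $\Omega$. We have $\tilde D_y(u,z)=D_y(u_y)$ and
$$\partial_y\tilde D_y(u,z)=(\partial_yD_y)(u_y)>0.$$
By Dini's theorem, $D_y$ tends to the endpoints of $I$ uniformly on compact sets as $y$ tends to the endpoints of $J$. Thus $\tilde D$ defines a flat dose SCM.

Let $W$ be uniform on the ball of radius $\rho$ about the origin. With probability $1-\varepsilon$, let the new noise be $(U',0)$ with $U'\sim\mu'$. With probability $\varepsilon$, let it be $(c,W_1)$. Since $\langle\theta(y),W\rangle\overset d=|\theta(y)|W_1$, the new model is observationally equivalent to $\mathcal M$. However, the covariance of the thresholds at $y$ and $y'$ increases by
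$$\varepsilon\operatorname{Var}(W_1)\big(|\theta(y)||\theta(y')|-\langle\theta(y),\theta(y')\rangle\big).$$
This is positive when $\theta(y)$ and $\theta(y')$ are linearly independent. By (1), the law of $(Y_a,Y_{a'})$ changes for some $a,a'$. ∎

### A.5 Proof of Theorem 4

**Part (i).** Suppose that the claim fails. Then there are $\kappa_n\geq0$ and models in $\mathcal E_{\kappa_n}$ whose error in the given moment exceeds $n\kappa_n$. The errors are bounded, since each threshold has a fixed bounded law. Hence $\kappa_n\to0$. We pass to subsequences freely.

*Step 1: convergence.* Let $V_n$ be the noise of the $n$-th model, and let $R_{n,r}$ be its moment forms. Let $\eta_n(y)$ be the gradient of its threshold at the point $\mathbb EV_n\in\Omega$. By (2), Taylor's formula and equality of the means,
$$\tilde D_y(V_n)=b(y)+\langle\eta_n(y),\bar V_n\rangle+O(\kappa_n),\tag{7}$$
with a uniformly bounded error for each fixed $y$. For fixed $y$ and $r$, it follows that
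$$R_{n,r}(\eta_n(y))=P_r(\theta(y))+O(\kappa_n).\tag{8}$$

Let $S$ be a countable dense subset of $J$ containing $y_1,\dots,y_k$. We may assume that $\bar V_n$ converges in law and, by the slope bound, that $\eta_n(y)$ converges for every $y\in S$. Lemma 2 applies to the limit and gives a matrix $L$.

Choose $s_1,\dots,s_d\in S$ whose loadings form a basis. For large $n$, define $L_n$ by $L_n\eta_n(s_j)=\theta(s_j)$, so that $L_n\to L$. Replace $\eta_n$ by $L_n\eta_n$ and $\bar V_n$ by $L_n^{-\top}\bar V_n$. This preserves (7) and (8), and now
$$R_{n,r}\to P_r,\qquad \eta_n\to\theta\text{ on }S,\qquad\eta_n(s_j)=\theta(s_j).$$

*Step 2: finitely many levels.* Choose a finite set $T\subset S$ that contains all $s_j$ and $y_l$ and has two further properties:

- (T1) No nonzero form of degree at most $k$ vanishes on $\theta(T)$.
- (T2) Let $\delta=(\delta_2,\dots,\delta_{2d+1})$ be a tuple of real forms of the indicated degrees. If $\delta(\theta(y))$ lies in the range of $dP(\theta(y))$ for all $y\in T$, then it does so for all $y\in S$.

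Such a set exists by freeness, and because each level imposes linear conditions on a finite-dimensional space.

*Step 3: the linear rate.* Put $R_n=(R_{n,2},\dots,R_{n,2d+1})$ and
$$e_n=\|R_n-P\|+\sum_{y\in T}|\eta_n(y)-\theta(y)|,$$
where $\|\cdot\|$ is any norm on the coefficients. Then $e_n\to0$, and we claim that $e_n=O(\kappa_n)$. Expanding (8) gives, for $y\in T$,
$$(R_n-P)(\theta(y))+dP(\theta(y))\big(\eta_n(y)-\theta(y)\big)=O(\kappa_n+e_n^2).$$
If the claim fails, then $e_n>0$ and $\kappa_n/e_n\to0$ along a subsequence. Dividing by $e_n$ and taking a limit produces a nonzero collection $(\delta,(w_y)_{y\in T})$ with
$$\delta(\theta(y))+dP(\theta(y))\,w_y=0\quad(y\in T),\qquad w_{s_j}=0\quad(j\le d).\tag{9}$$

Every $(d+1)\times(d+1)$ minor of the matrix $[\,dP(\xi)\mid\delta(\xi)\,]$ is a form in $\xi$. By (T2), these minors vanish on $\theta(S)$. By freeness, they vanish identically.

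For every $\xi\in\mathbb C^d\setminus\{0\}$, the differential $dP(\xi)$ is injective. So there is a unique $v(\xi)$ with $dP(\xi)v(\xi)=\delta(\xi)$. The map $v$ is holomorphic by Cramer's rule, and it satisfies $v(t\xi)=tv(\xi)$. Since $d\ge2$, Hartogs' theorem extends it over the origin. Hence $v$ is linear.

By (9), $w_y=-v(\theta(y))$. Thus $v$ vanishes on the basis $\theta(s_1),\dots,\theta(s_d)$, so $v=0$. It follows that $\delta=0$ and that all $w_y=0$. This contradiction proves the claim.

*Step 4: the given moment.* By Step 3 and (8), we have $(R_{n,r}-P_r)(\theta(y))=O(\kappa_n)$ for $y\in T$ and $r\le k$. By (T1), the coefficients of $R_{n,r}-P_r$ are $O(\kappa_n)$. So the moments of $\bar V_n$ up to order $k$ are within $O(\kappa_n)$ of those of $\bar U$. Together with Step 3 and (7), this makes the error in the given moment $O(\kappa_n)$, contrary to the choice of the models.

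**Part (ii).** Take any $\kappa_n\to0$ and any models in $\mathcal E_{\kappa_n}$. By (i), all mixed moments of their threshold vectors at $y_1,\dots,y_k$ converge. These vectors are uniformly bounded, so their laws converge weakly. The limit has continuous marginals, because $\mu$ has a density and $\theta(y_l)\ne0$. The joint survival functions therefore converge uniformly, and (1) gives the claim.

**Part (iii).** Let $p$ be the density on the given ball $B$. Write $\xi_1=\theta(y_1)$ and $\xi_2=\theta(y_2)$, and put $K=\xi_2\xi_1^\top-\xi_1\xi_2^\top$. Choose a nonzero $\varphi\in C_c^\infty(B)$ with $\varphi\ge0$. Since $K$ is skew-symmetric, $\operatorname{div}(K\nabla\varphi)=0$. Hence the flow $\Phi_t$ of the compactly supported field $K\nabla\varphi/p$ preserves $\mu$.

Choose $\chi\in C_c^\infty(J)$ with $\chi(y_1)=0$ and $\chi(y_2)=1$. Keep the noise law, and set
$$\tilde D_y=D_y\circ\Phi_{\varepsilon\chi(y)}.$$
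Each threshold keeps its law. The change is supported in a compact subset of $J\times\Omega$ and is $O(\varepsilon)$ in $C^2$. For small $\varepsilon>0$, it therefore preserves $\partial_y\tilde D_y>0$ and the slope bound. By (2), the new model lies in $\mathcal E_{C\varepsilon}$. Finally,
$$\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\mathbb E\big[\tilde D_{y_1}(U)\tilde D_{y_2}(U)\big]=\int D_{y_1}\langle\xi_2,K\nabla\varphi\rangle\,du=-\big(|\xi_1|^2|\xi_2|^2-\langle\xi_1,\xi_2\rangle^2\big)\int\varphi\,du\ne0.$$
Taking $\varepsilon=\kappa/C$ proves the lower bound. ∎
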